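# How Often One Can Predict On-line without Error under the IID Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line predictor of binary labels must often abstain if, under every iid distribution, its probability of ever making an error is to be at most $\delta$. Vovk, Gammerman and Saunders argued that prediction with such a guarantee is impossible at typical moments in time. We find the supremum of the long-run fractions of steps at which it is possible, uniformly over the distributions realizable by a given class of classifiers. The answer holds for every class, subject only to measurability. It is determined by the number of random label flips needed to make a long sample inconsistent with the class, and it is positive exactly when the VC dimension is finite. For half-spaces in $\mathbb R^d$ it equals $1-(1-\delta)^{1/(\lfloor d/2\rfloor+1)}$.

## 1 INTRODUCTION

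A predictor working on-line under the iid assumption can be asked for two kinds of guarantee:

- each prediction, taken separately, is unlikely to be wrong (conformal predictors have this property; see Vovk [13], 2002);
- with probability at least $1-\delta$, no prediction is ever wrong.

Vovk, Gammerman and Saunders [14] (1999, Section 6.1) considered the second kind, in the language of algorithmic randomness, and concluded that it is out of reach at random moments in time. In this paper we determine how far this impossibility extends.

The guarantee will be required under all iid distributions. Frequent predictions will be required only under the distributions realizable by a given class $\mathcal H$ of binary classifiers, uniformly over those distributions.

Take a long sample and flip its labels one by one, in random order. Let $F$ be the number of flips made when the sample first contradicts $\mathcal H$. Our main result, Theorem 1, says that the optimal rate of predictions is the supremum of the $c$ for which
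$$\mathbf E\,(1-c)^{-F}\le\frac1{1-\delta}\tag{1}$$
holds for all limiting distributions of $F$. Every smaller rate is attained by a deterministic predictor, and no larger rate is attained even by a randomized one. Here are some special cases.

| Class | Optimal rate |
|---|---|
| any finite class | $\delta$ |
| half-spaces in $\mathbb R^d$ | $1-(1-\delta)^{1/(\lfloor d/2\rfloor+1)}$ |
| half-spaces with margin $\gamma$ in the unit ball of $\ell^2$ | $1-(1-\delta)^{1/(\lfloor 1/(4\gamma^2)\rfloor+1)}$ |
| the worst class of VC dimension $d$ | $1-(1-\delta)^{1/(d+1)}$ |
| any class of infinite VC dimension | $0$ |

For example, with half-planes and $\delta=5\%$ one can predict at $2.5\%$ of the steps for ever, but not at $2.6\%$.

The closest earlier work known to us does not determine these rates:

- Vovk and Pavlovic [15] (2016) compare conformal predictors with a universal prediction system based on algorithmic randomness. Gauthier et al [6] (2025) obtain simultaneous coverage over a sequence of batches, and Scharfstein and Kuchibhotla [12] (2026) obtain coverage at data-dependent times. The obvious route to our guarantee, summing significance levels over the steps, always gives rate 0 (Remark 1).
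- Drucker [3] (2011) shows how to choose the moment for a single confident prediction about a sparse binary sequence. Wu and Santhanam [16] (2020) study prediction with finitely many errors.
- Rivest and Sloan [10] (1988) and El-Yaniv and Wiener [4] (2010) study classifiers that never err on realizable data. These can predict only when all consistent hypotheses agree, which for half-planes may never happen (take negative examples distributed uniformly on a circle).
- Hanneke [8] (2012) and Goel et al [7] (2023) go beyond such agreement by tracking the probability that random points are shattered. Our potential function is a relative of theirs, built on the one-inclusion graph of Haussler et al [9] (1994).

Our impossibility proof starts from the idea, used in Remark 5 of [14], of corrupting labels with a small probability, and applies it on several time scales.

## 2 ON-LINE PREDICTION WITH CONFIDENCE

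Let $X$ be a standard Borel space of objects and let $Z=X\times\{-1,1\}$. For an example $z=(x,y)$ we write $\bar z=(x,-y)$. The examples $z_1,z_2,\dots$ are drawn independently from a distribution $P$ on $Z$.

At step $n$ a *predictor* sees $z_1,\dots,z_{n-1},x_n$ and either predicts $y_n$ or abstains. The label is then revealed in either case. Predictors are measurable but need not be computable. They may use a random seed independent of the data; those that do not are *deterministic*. Let $N_n$ be the number of predictions made in the first $n$ steps.

Fix $\delta\in(0,1)$. We say that a predictor is *$\delta$-valid* if, for every $P$, the probability that it ever makes a wrong prediction is at most $\delta$.

The connection with [14] is as follows (take $X$ countable, for simplicity). Reject a label when every infinite continuation of the sequence completed by that label has Martin-Löf iid deficiency at least $m$. When exactly one label is rejected, predict the other. This ideal predictor is $2^{-m}$-valid, so our impossibility results apply to it.

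A *class* $\mathcal H$ is a set of partial functions from $X$ to $\{-1,1\}$. (Partial functions allow us to treat margins; cf Alon et al [1], 2021.) A *sample* is a finite sequence of examples. It is *consistent* if some $h\in\mathcal H$ satisfies $h(x)=y$ for all its elements $(x,y)$. We assume throughout that the consistent samples of each length form a non-empty Borel set.

A distribution is *realizable* if samples from it are almost surely consistent. The *VC dimension* of $\mathcal H$ is the supremum of the $d$ such that all $2^d$ labellings of some $d$ objects are consistent. A predictor *attains rate $c$* if
$$\sup_{P\text{ realizable}}\Pr\nolimits_P\{N_n<cn\}\to0\qquad(n\to\infty).$$

**Remark 1** Let $\alpha_n$ be the supremum over all $P$ of the probability of an error at step $n$. If $\sum_n\alpha_n<\infty$, then $N_n/n\to0$ almost surely under every $P$. Indeed, corrupt $P$ by flipping each label with probability $1/n$. With probability at least $1/(en)$, the $n$th label is the only one flipped among the first $n$. Hence the $P$-probability of a correct prediction at step $n$ is at most $en\alpha_n$, and that of any prediction is at most $(en+1)\alpha_n$. So $\sum_n(N_n-N_{n-1})/n$ has finite expectation, and Kronecker's lemma applies.

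**Remark 2** We will not use Theorem 5 of [14], which as printed needs a qualification. It bounds the least Levin deficiency of a continuation of the wrongly completed sequence, up to an additive constant, by the deficiency of the true sequence plus the local randomness deficiency of $n$. But the objects can announce the time.

Let $X=\mathbb N$. Consider the function of an infinite sequence that equals $n-1$ if $x_1=n\ge2$, $y_2=\dots=y_{n-1}=-1$ and $y_n=1$, and equals 0 otherwise. Its expectation is at most 1 under every iid distribution, because $(n-1)p(1-p)^{n-2}\le1$ for $p\in[0,1]$. The sequence of $n$ copies of $(n,-1)$ has deficiency at most 0, as it has probability 1 under a point mass. When its last label is flipped, every continuation has deficiency at least $\log_2 n-O(1)$, even if $n$ is locally random. This is one reason to count the moments of prediction rather than describe them individually.

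## 3 THE OPTIMAL RATE

Let $\sigma$ be a sample. Flip its labels one at a time, choosing the positions uniformly at random without replacement. The *falsification time* $F(\sigma)$ is the number of flips made when the sample is first inconsistent. It is 0 if $\sigma$ is inconsistent, and $\infty$ if inconsistency never occurs.

A *limit law* of $\mathcal H$ is a weak limit of the distributions of $F(\sigma_j)$ on the compact space $\{0,1,\dots,\infty\}$, where the lengths of the samples $\sigma_j$ tend to infinity. Let $c(\mathcal H,\delta)$ be the supremum of the $c\in[0,1)$ that satisfy (1) for every limit law. (The value $c=0$ is always regarded as satisfying it.)

**Theorem 1** *Let $\mathcal H$ be a class and let $\delta,c\in(0,1)$.*

1. *If $c<c(\mathcal H,\delta)$, some deterministic $\delta$-valid predictor attains rate $c$. Moreover, it satisfies*
$$\sup_{P\text{ realizable}}\Pr\nolimits_P\{N_n<cn\text{ for some }n\ge n_0\}\to0\qquad(n_0\to\infty).\tag{2}$$
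2. *If $c>c(\mathcal H,\delta)$, no $\delta$-valid predictor, deterministic or randomized, attains rate $c$.*

The two parts are proved in Sections 4 and 5. We will need one combinatorial fact.

**Lemma 1** *If $\mathcal H$ has VC dimension $d<\infty$, then $\Pr\{F(\sigma)>d+1\}=O(1/n)$ uniformly over the samples $\sigma$ of length $n$. If the VC dimension is infinite, the point mass at $\infty$ is a limit law.*

**Proof** By Sauer's lemma [11] (1972), the objects of $\sigma$ have at most $\sum_{i\le d}\binom ni$ consistent labellings. After $d+1$ flips the labelling is uniformly distributed on a set of size $\binom n{d+1}$. This gives the first statement. For the second, take samples all of whose labellings are consistent. ∎

Since there are arbitrarily long consistent samples, some limit law has $F\ge1$. Together with Lemma 1 this gives

**Corollary 1** *If the VC dimension is infinite, $c(\mathcal H,\delta)=0$. If it is $d<\infty$,*
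$$1-(1-\delta)^{1/(d+1)}\le c(\mathcal H,\delta)\le\delta .$$

**Remark 3** For a class of finite VC dimension, the left-hand side of (1) is $1+c\,\mathbf EF+O(c^2)$ uniformly over the limit laws. Therefore $c(\mathcal H,\delta)\sim\delta/\max\mathbf EF$ as $\delta\to0$, the maximum being over the limit laws.

## 4 APPROACHING THE OPTIMAL RATE

In this section we prove part 1 of Theorem 1. The predictor treats the left-hand side of (1), computed for the data seen so far, as a potential. It rejects a label at a fraction of the steps roughly equal to the fraction of the potential that this label would destroy. Since the potential almost never grows by much, the total risk telescopes.

### 4.1 THE POTENTIAL

Let $0<c<c(\mathcal H,\delta)$. The VC dimension $d$ is then finite. Choose $c<c_1<c_2<c(\mathcal H,\delta)$ and put
$$\lambda=\frac1{1-c_1},\qquad L=d+1,\qquad C=L\lambda^L,\qquad \Phi(\sigma)=\mathbf E\,\lambda^{\min(F(\sigma),L)}.$$
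The function $\Phi$ is Borel, does not depend on the order of the examples, and takes values in $[1,\lambda^L]$.

Let $\kappa=\ln(1-c_1)/\ln(1-c_2)<1$. By (1) for $c_2$ and Jensen's inequality, every limit law satisfies $\mathbf E\lambda^F\le(1-\delta)^{-\kappa}$. Fix $B$ with $(1-\delta)^{-\kappa}<B<1/(1-\delta)$. By compactness,
$$\Phi(\sigma)\le B\quad\text{for all sufficiently long }\sigma.\tag{3}$$

Write $\Phi_n=\Phi(z_1,\dots,z_n)$, and let $\sigma^i$ be $\sigma$ with its $i$th label flipped. Let $\mathcal G_n$ be the $\sigma$-algebra of the events invariant under permutations of $z_1,\dots,z_n$. These $\sigma$-algebras decrease, and conditioning on $\mathcal G_n$ amounts to averaging over those permutations. Reading the data backwards in this way is a device familiar from [13].

**Lemma 2**

1. *If $\sigma$ has length $n-1\ge L$, then $\Phi(\sigma,z)\le\Phi(\sigma)+C/n$ for every $z\in Z$.*
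2. *For every $P$, realizable or not, every $t\ge L$ and every $\eta>0$,*
$$\Pr\{\Phi_{n'}>\Phi_n+\eta\text{ for some }n'>n\ge t\}\le\frac{4C^2}{t\eta^2}.$$
3. *Uniformly over the consistent samples $\sigma$ of length $n\to\infty$,*
$$\frac1n\sum_{i=1}^n\Phi(\sigma^i)\le(1-c_1)\Phi(\sigma)+o(1).$$

**Proof** For $\sigma$ of length $n>L$, define $\Phi^{-i}(\sigma)$ in the same way as $\Phi(\sigma)$, except that position $i$ is never flipped. Then
$$\frac1n\sum_i\Phi^{-i}(\sigma)=\Phi(\sigma),\qquad|\Phi^{-i}(\sigma)-\Phi(\sigma)|\le\frac Cn.\tag{4}$$
The equality holds by symmetry. The inequality holds because the first $L$ flips hit $i$ with probability $L/n$. Since deleting an example preserves consistency, we also have
$$\Phi^{-n}(z_1,\dots,z_n)\le\Phi(z_1,\dots,z_{n-1}).\tag{5}$$
Item 1 follows from (4) and (5).

For item 2, put $\xi_n=\Phi_n-\Phi^{-n}(z_1,\dots,z_n)$. This variable is $\mathcal G_{n-1}$-measurable, and (4) and (5) give
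$$\mathbf E(\xi_n\mid\mathcal G_n)=0,\qquad|\xi_n|\le C/n,\qquad\Phi_n-\Phi_{n-1}\le\xi_n .$$
For a fixed $T$, the sums $U_n=\xi_{n+1}+\dots+\xi_T$, taken in the order $n=T,T-1,\dots,t$, form a martingale with $\mathbf EU_t^2\le C^2/t$. For $t\le n<n'\le T$ we have $\Phi_{n'}-\Phi_n\le U_n-U_{n'}$. By Doob's inequality, $\max_n|U_n|>\eta/2$ has probability at most $4C^2/(t\eta^2)$. It remains to let $T\to\infty$.

For item 3, condition on the first flip. Since $\sigma$ is consistent,
$$\mathbf E\,\lambda^{\min(F(\sigma),L+1)}=\frac\lambda n\sum_i\Phi^{-i}(\sigma^i).$$
The left-hand side is $\Phi(\sigma)+o(1)$ by Lemma 1. Now apply the inequality in (4) to each $\sigma^i$. ∎

### 4.2 THE PREDICTOR

Put $\varepsilon=(c_1-c)/5$ and fix an integer $m\ge1/\varepsilon$. Choose $\eta\in(0,1/(2m))$ so small that
$$(1-\eta)B^{-1/(1-2m\eta)}\ge1-\delta.\tag{6}$$
Then choose $t_0>L$ so large that (3) holds from length $t_0$ on, $Cm/t_0\le\eta$, and $4C^2/(t_0\eta^2)\le\eta$.

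The predictor abstains at the first $t_0$ steps. The remaining steps are divided into blocks $\{t+1,\dots,t+m\}$, indexed by $t=t_0,t_0+m,\dots$. In block $t$ it acts as follows.

1. Define the *strangeness* of an example $z$ by
$$s_t(z)=1-\frac{\Phi(z_1,\dots,z_t,z)}{\Phi_t}.$$
2. Call an observed example $z_{t+i}$ a *surprise* if $s_t(z_{t+i})\ge1/m$.
3. At step $t+i$, *reject* a label $y$ if $s_t(x_{t+i},y)\ge(m-i+1)/m$.
4. If exactly one label is rejected and there has been no surprise so far in this block, predict the other label. Otherwise abstain.

Let $\rho_t=\max_{1\le i\le m}s_t(z_{t+i})$ if block $t$ contains a surprise, and let $\rho_t=0$ otherwise. Notice that $\rho_t<1$.

**Lemma 3** *For every $P$ and every $t'\ge t_0$, with probability at least $1-4C^2/(t'\eta^2)$,*
$$\sum_{t\ge t'}\ln\frac1{1-\rho_t}\le\frac{\ln B}{1-2m\eta},$$
*and at most $m\ln B/(1-2m\eta)$ of the blocks $t\ge t'$ contain a surprise.*

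**Proof** By Lemma 2(2), with the stated probability $\Phi_{n'}\le\Phi_n+\eta$ for all $n'\ge n\ge t'$. Suppose this is so. Since $\Phi\ge1$, an increase of at most $\eta$ in $\Phi$ gives an increase of at most $\eta$ in $\ln\Phi$.

Let block $t$ contain a surprise, and let $z$ be a strangest example in it. Adding the other $m-1$ examples of the block and using Lemma 2(1), we get $\Phi_{t+m}\le\Phi(z_1,\dots,z_t,z)+\eta$. Hence
$$\ln\frac1{1-\rho_t}\le\ln\Phi_t-\ln\Phi_{t+m}+\eta.$$
Let $\Sigma$ be the sum of the left-hand sides over any $q$ such blocks $t_1<\dots<t_q$ with $t_1\ge t'$. We have $\ln\Phi_{t_{j+1}}\le\ln\Phi_{t_j+m}+\eta$, and so $\Sigma\le\ln B+2q\eta$. Each term of $\Sigma$ is at least $1/m$, and so $q\le m\Sigma$. These two inequalities give both assertions. ∎

### 4.3 VALIDITY

Let $P$ be arbitrary. Generate the data, and then apply independent uniformly random permutations inside the blocks. This changes neither the distribution of the data nor the functions $s_t$ and the numbers $\rho_t$. Before permuting, mark one strangest example in each block.

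Suppose the predictor errs at step $t+i$. Then the true label was rejected, so $m-i+1\le m\rho_t$. There was no earlier surprise in the block, so the marked example is at position $i$ or later. It is therefore in one of the last $\lfloor m\rho_t\rfloor$ positions.

Given the unpermuted data, this last event has probability at most $\rho_t$, independently for different blocks. By Lemma 3 with $t'=t_0$ and by (6),
$$\Pr\{\text{no error ever}\}\ge\mathbf E\prod_t(1-\rho_t)\ge(1-\eta)B^{-1/(1-2m\eta)}\ge1-\delta.$$

### 4.4 THE NUMBER OF PREDICTIONS

Now let $P$ be realizable. All estimates below are uniform in $P$. Let $R_t$ be the number of steps in block $t$ at which the false label is rejected. In a block without surprises the true label is never rejected, and so exactly $R_t$ predictions are made.

Put $g_t=s_t(\bar z_{t+1})$. Given $z_1,\dots,z_t$, the examples of block $t$ are identically distributed. A number $s<1$ reaches at least $ms-1$ of the thresholds $1/m,\dots,m/m$. Therefore
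$$\mathbf E\,(R_t/m-g_t\mid z_1,\dots,z_t)\ge-1/m\ge-\varepsilon.\tag{7}$$

Next let $\sigma=(z_1,\dots,z_{t+1})$, which is almost surely consistent. Lemma 2(1) and $\Phi\ge1$ give $\Phi_t\ge(1-C/(t+1))\Phi(\sigma)$. By Lemma 2(3), as $t\to\infty$,
$$\mathbf E(g_t\mid\mathcal G_{t+1})\ge1-\frac{\frac1{t+1}\sum_i\Phi(\sigma^i)}{(1-C/(t+1))\Phi(\sigma)}\ge c_1-o(1).\tag{8}$$
Moreover, $g_{t'}$ is $\mathcal G_{t+1}$-measurable for every later block $t'$.

All these variables are bounded. Apply the Azuma–Hoeffding inequality to the first $b$ blocks, forwards for (7) and backwards for (8), allowing a deviation of $\varepsilon b$ each time. For large $b$ the terms $o(1)$ in (8) sum to at most $\varepsilon b$. Hence, except with probability exponentially small in $b$,
$$\sum_{\text{first $b$ blocks}}R_t\ge(c_1-4\varepsilon)mb=(c+\varepsilon)mb.$$

By Lemma 3 with $t'=\lceil\sqrt{n_0}\rceil$, the total number of blocks with surprises is $O(\sqrt{n_0})$ with probability $1-O(1/\sqrt{n_0})$. So, with probability tending to 1 as $n_0\to\infty$, for all $n\ge n_0$,
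$$N_n\ge(c+\varepsilon)(n-t_0-m)-O(\sqrt{n_0})\ge cn.$$
This proves (2) and part 1 of Theorem 1. ∎

## 5 IMPOSSIBILITY RESULTS

Fix a $\delta$-valid predictor, possibly randomized, and a number $c\in(0,1)$. Let $S_T(P)$ be the probability under $P$ that there is no error in the first $T$ steps. Thus $S_T(P)\ge1-\delta$ for all $T$ and $P$. Put $f_n(P)=\Pr_P\{N_n<cn\}$.

For $u\in Z$, let $P^{p,u}$ be the distribution that produces $\bar u$ with probability $p$ and otherwise draws from $P$. The next lemma says that one rare corruption of this kind costs a factor of about $1-c$.

**Lemma 4** *For all $P$, all $p\in(0,1)$ and all integers $T,T'\ge0$,*
$$\int S_{T'}(P^{p,u})\,P(du)\le(1-c)S_T(P)+(T+1)p+(1-p)^{T'}+\sum_{n\ge1}np^2(1-p)^{n-1}f_n(P).\tag{9}$$

**Proof** Run the predictor on a sequence $z_1,z_2,\dots$ drawn from $P$. Let $G$ be the event that there is no error in the first $T$ steps, and let $I_n=N_n-N_{n-1}$. Let $\tau$ be independent of this run, with $\Pr\{\tau=n\}=w_n=p(1-p)^{n-1}$.

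The example $u=z_\tau$ has distribution $P$ and is independent of $(\tau,z_1,\dots,z_{\tau-1})$ and the seed. Hence
$$z_1,\dots,z_{\tau-1},\bar z_\tau$$
is distributed as data from $P^{p,u}$, with $u$ drawn from $P$, up to the first use of the added component. Let $W$ be the event that the predictor makes no error on this finite sequence. The left-hand side of (9) is at most $\Pr(W)+(1-p)^{T'}$.

Up to and including step $\tau$, the predictor acts in the same way on the original and modified sequences. So on $W$ one of three things happens:

- $\tau\le T$, which has probability at most $Tp$;
- the first error on the original sequence is at step $\tau$, which has probability at most $p$ by independence;
- $G$ holds and $I_\tau=0$.

Consequently,
$$\Pr(W)\le(T+1)p+S_T(P)-\sum_nw_n\mathbf E(1_GI_n).$$
Since $w_n=\sum_{j\ge n}pw_j$, we have $\sum_nw_nI_n=\sum_npw_nN_n$. Finally,
$$\mathbf E(1_GN_n)\ge cn\,(S_T(P)-f_n(P)),\qquad\sum_nnpw_n=1,$$
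and (9) follows. ∎

The weights $np^2(1-p)^{n-1}$ sum to 1, and each tends to 0 as $p\to0$. So the last sum in (9) tends to 0 with $p$ whenever $f_n(P)\to0$.

### 5.1 ARBITRARY CLASSES

We now prove part 2 of Theorem 1. Suppose the predictor attains rate $c$, so that $f_n^*=\sup_{P\text{ realizable}}f_n(P)$ tends to 0. Put $\lambda=1/(1-c)$, and fix an integer $L\ge1$ and $\varepsilon\in(0,1)$.

Starting from $T_0=0$, choose for $j=1,\dots,L$ first $p_j\in(0,\varepsilon/L)$ and then $T_j$ so that
$$(T_{j-1}+1)p_j+(1-p_j)^{T_j}+\sum_nnp_j^2(1-p_j)^{n-1}f_n^*\le\varepsilon.\tag{10}$$

Let $\sigma=(v_1,\dots,v_M)$ be any sample so long that $2L/(p_jM)\le\varepsilon$ for all $j$. Let $i_1,i_2,\dots$ be the random order of flips defining $F=F(\sigma)$. Let $P_0$ be the empirical distribution of $\sigma$, and define
$$P_j=P_{j-1}^{\,p_j,v_{i_j}},\qquad V_j=S_{T_j}(P_j),\qquad V_0=1.$$

Fix $j\le L$ and values of $i_1,\dots,i_{j-1}$ for which $F\ge j$. The sample with these $j-1$ labels flipped is consistent. In $P_{j-1}$, move the mass inherited from these positions of $\sigma$ to the flipped examples. At most $L/M$ of the mass is moved, and the resulting distribution is realizable. Therefore
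$$f_n(P_{j-1})\le f_n^*+nL/M.$$
Since $\sum_nn^2p^2(1-p)^{n-1}\le2/p$, the extra term adds at most $\varepsilon$ to the sum in (9).

The conditional distribution of $v_{i_j}$ is within $L/M\le\varepsilon$ of $P_0$ in total variation. In turn, $P_0$ is within $p_1+\dots+p_{j-1}\le\varepsilon$ of $P_{j-1}$. Lemma 4 and (10) now give
$$\mathbf E(V_j\mid i_1,\dots,i_{j-1})\le(1-c)V_{j-1}+4\varepsilon\qquad\text{on }\{F\ge j\}.$$

Put $J=\min(F,L)$. Validity gives $V_J\ge1-\delta$, and so
$$(1-\delta)\,\mathbf E\lambda^J\le\mathbf E(\lambda^JV_J)=1+\sum_{j=1}^L\mathbf E\left[1_{\{F\ge j\}}(\lambda^jV_j-\lambda^{j-1}V_{j-1})\right]\le1+4\varepsilon L\lambda^L.$$
This holds for all sufficiently long $\sigma$, and hence for every limit law. Letting $\varepsilon\to0$ and then $L\to\infty$, we obtain (1). Thus $c\le c(\mathcal H,\delta)$. ∎

### 5.2 A SINGLE DISTRIBUTION

For some classes the bound survives even if the speed of convergence may depend on $P$.

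**Theorem 2** *Let $k\ge0$. Suppose there are a distribution $P_0$ and a Borel set $Z_0$ with $P_0(Z_0)=1$ such that every mixture of $P_0$ with at most $k$ point masses at examples $\bar u$, $u\in Z_0$, is realizable. Let $1-(1-\delta)^{1/(k+1)}<c<1$. Then for every $\delta$-valid predictor there is a realizable $P$ such that $\Pr_P\{N_n<cn\}$ does not tend to 0.*

**Proof** Suppose $f_n(P)\to0$ for every realizable $P$. Fix $\varepsilon\in(0,1)$ and put $T_0=0$.

For $j=1,\dots,k+1$, given a realizable $P_{j-1}$, choose $p_j<\varepsilon/(k+1)$ and $T_j$ satisfying (10) with $f_n(P_{j-1})$ in place of $f_n^*$. Since $P_{j-1}(Z_0)\ge1-\varepsilon$, Lemma 4 provides $u_j\in Z_0$ such that $P_j=P_{j-1}^{\,p_j,u_j}$ satisfies
$$S_{T_j}(P_j)\le(1-c)S_{T_{j-1}}(P_{j-1})+2\varepsilon.$$
For $j\le k$ the distribution $P_j$ is realizable, so the construction can continue. At the end,
$$1-\delta\le S_{T_{k+1}}(P_{k+1})\le(1-c)^{k+1}+2(k+1)\varepsilon,$$
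which is false for small $\varepsilon$. ∎

## 6 SOME SPECIFIC CLASSES

**Theorem 3** *We have $c(\mathcal H,\delta)=1-(1-\delta)^{1/(k+1)}$ in each of the following cases.*

1. *The class is finite, and $k=0$.*
2. *The class consists of the functions on $[0,1]$ equal to 1 at no more than $d$ points and to $-1$ elsewhere, and $k=d$.*
3. *The class consists of the half-spaces in $\mathbb R^d$ (the label is 1 if $w\cdot x+b\ge0$ and $-1$ otherwise), and $k=\lfloor d/2\rfloor$.*
4. *The object space is the unit ball of $\ell^2$, the class consists of the partial functions assigning label $y$ to $x$ when $y(w\cdot x+b)\ge\gamma$ (here $\gamma>0$ is fixed, $\|w\|\le1$ and $b\in\mathbb R$), and $k=\lfloor1/(4\gamma^2)\rfloor$.*

*In cases 1–3 the conclusion of Theorem 2 also holds, with the same $k$.*

**Proof** It suffices to show that $\Pr\{F(\sigma)>k+1\}\to0$ uniformly as the length $n$ of $\sigma$ grows, and that $F(\sigma)\ge k+1$ for some arbitrarily long samples.

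*Case 1.* There are at most $|\mathcal H|$ consistent labellings, so $\Pr\{F>1\}\le|\mathcal H|/n$. Every consistent sample has $F\ge1$. Theorem 2 applies with any realizable $P_0$.

*Case 2.* The VC dimension is $d$, so Lemma 1 applies. Distinct objects labelled $-1$ give $F=d+1$. In Theorem 2 take uniformly distributed objects labelled $-1$.

*Case 3.* We use the following consequence of the bound of Clarkson and Shor [2] (1989). For fixed $d$ and $j$, a set of $n$ points in general position in $\mathbb R^d$ has $O(n^{\lfloor d/2\rfloor})$ subsets of size $j$ that can be strictly separated from the remaining points by a hyperplane.

Let $\sigma$ be consistent and put $v_i=y_i(x_i,1)\in\mathbb R^{d+1}$. Slightly increasing $b$ makes all the inequalities strict, so some $a$ has $a\cdot v_i>0$ for all $i$. The points $v_i/(a\cdot v_i)$ lie in an affine space of dimension $d$.

If flipping a set of $k+1$ positions gives a consistent sample, a hyperplane strictly separates the corresponding points from the others. A small perturbation into general position preserves all these separations. So there are $O(n^k)$ such sets out of $\binom n{k+1}$, and $\Pr\{F>k+1\}=O(1/n)$.

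In the other direction, take distinct objects on the curve $(\theta,\theta^2,\dots,\theta^d)$, $\theta\in[0,1]$, all labelled $-1$. For $j\le k$, the polynomial $-\prod_{i\le j}(\theta-\theta_i)^2$ has degree at most $d$. It defines a half-space meeting the curve exactly at $\theta_1,\dots,\theta_j$. Hence $F\ge k+1$, and Theorem 2 applies with $\theta$ uniformly distributed.

*Case 4.* Take orthonormal objects $e_i$ labelled $-1$. After any set $J$ of at most $k$ labels is flipped, $w=2\gamma\sum_{i\in J}e_i$ and $b=-\gamma$ witness consistency. So $F\ge k+1$.

For the other direction we use a theorem of Erdős [5] (1964). For all $j$, $r$ and $a>0$, if $n$ is large enough, then for any family of at least $a\binom nj$ subsets of size $j$ of an $n$-element set there are $j$ disjoint sets of size $r$ all of whose transversals belong to the family.

Put $j=k+1$, so that $4j\gamma^2>1$. Suppose $\Pr\{F(\sigma)>j\}\ge a>0$ for arbitrarily long $\sigma$. Then, for every $r$, some sample has $j$ disjoint groups of $2r$ positions such that flipping any one label from each group gives a consistent sample. In group $l$ keep $r$ positions with a common label $y^{(l)}$, and let $\mu_l$ be the mean of their objects.

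Choose one kept position $i_l$ in each group, and let $(w,b)$ witness consistency after these flips. Then $y^{(l)}w\cdot(x_i-x_{i_l})\ge2\gamma$ for the other $r-1$ kept positions $i$ of group $l$. Averaging over $i$ and summing over $l$, we get
$$\Bigl\|\sum_{l=1}^jy^{(l)}(\mu_l-x_{i_l})\Bigr\|\ge2j\gamma(1-1/r).$$
If the $i_l$ are chosen independently and uniformly, the summands are independent, with mean zero and mean square norm at most 1. Hence $4j^2\gamma^2(1-1/r)^2\le j$, which is false for large $r$. ∎

In all four cases the worst limit law is a point mass. The following example shows why the general answer involves a distribution.

**Remark 4** Let $X=\{1,\dots,d\}\times[0,1]$. Let $\mathcal H$ consist of the total functions with at most one positive point in each of the $d$ copies of $[0,1]$. The VC dimension is $d$, as in case 2.

Distinct negative examples divided equally among the copies give the limit law of the birthday problem,
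$$\Pr\{F>j\}=\prod_{i=0}^{j-1}(1-i/d),\qquad j=0,\dots,d+1.$$
This law stochastically dominates all other limit laws. Indeed, in a consistent sample the first flip at a repeated object causes inconsistency, and there are at most $d$ unrepeated positive examples. So, outside an event of probability $o(1)$, $F>j$ requires the first $j$ flips to fall in different copies. By Maclaurin's inequality, the limiting probability of this is largest for equal frequencies.

Thus $c(\mathcal H,\delta)$ is the value of $c$ giving equality in (1) for the birthday law. The mean of this law, which appears in Remark 3, is asymptotically $\sqrt{\pi d/2}$, compared with $d+1$ in case 2.

## 7 CONCLUSION

The impossibility of on-line prediction described in [14] has a precise extent. For binary labels, no $\delta$-valid predictor attains a rate above $\delta$. Every class of finite VC dimension nevertheless allows a positive rate on realizable data, and the supremum of the attainable rates is given by (1).

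Three questions remain open:

- Is the rate $c(\mathcal H,\delta)$ itself attainable?
- What is the optimal rate for a general class if the speed of convergence may depend on the distribution? Theorems 2 and 3 show that it is unchanged for half-spaces in $\mathbb R^d$; we make no such claim for the margin class.
- Can the optimal rate be approached efficiently? Computed directly, our potential requires a number of consistency checks that is polynomial in the sample size, with degree growing with the VC dimension.
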